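# Graphical Model-based Clustering with a Learned Bandwidth: Sharp Consistency Conditions for the Bayesian Spanning Forest

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian spanning forest model clusters data by summing a product of edge kernels over latent forests. Its consistency under misspecification has been proved with the bandwidth $\sigma$ and the root intensity $\lambda$ tuned using knowledge of the truth. We ask what happens when $\sigma$ is given a prior and learned from the same likelihood. For clusters filling disjoint bounded domains in $\mathbb R^d$, we derive a second-order expansion of the weighted number of spanning trees. The posterior of $\sigma$ concentrates at an explicit multiple of $n^{-1/(d+1)}$, which exceeds the likelihood cross-validation bandwidth by a universal factor involving $\zeta(1+d/2)$. Clustering is consistent when $\lambda\to0$ and $\log(1/\lambda)$ stays below an explicit threshold, and both requirements are sharp. No hyperprior on $\lambda$ gives consistency. On lower-dimensional supports, a constant $\lambda$ recovers manifolds of dimension at least three, but breaks curves into $n^{1-o(1)}$ clusters. One sequence $\lambda_n$, free of unknown quantities, is consistent in all these cases.

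**Keywords:** Bandwidth selection; Consistency of misspecified model; Hyperprior; Laplacian determinant; Likelihood cross-validation; Manifold-valued oracle.

## 1 Introduction

Model-based clustering turns the search for groups into inference on a random partition. With mixture models this inference is fragile. The posterior of the number of clusters can be inconsistent because of the prior on the weights (Miller and Harrison, 2014), or because of a small error in the component family (Cai et al., 2021). In some settings a hyperprior on the concentration parameter repairs the first defect (Ascolani et al., 2023).

The Bayesian spanning forest (BSF) model of Duan and Roy (2024) avoids choosing a component family. Each cluster is a latent tree, each observation is a Gaussian perturbation of its parent with bandwidth $\sigma$, and each tree carries a prior weight $\lambda$. Duan and Roy prove consistency for data generated by a forest. Zheng, Duan and Roy (2024) prove it under misspecification. Their conditions require all within-cluster distances to be smaller than all between-cluster distances. They take $\sigma$ and $\lambda$ to be deterministic, with an exponentially large penalty on new trees and with $\sigma$ calibrated to the unknown spread and separation of the clusters. They leave hyperpriors on the prior parameters as a future direction.

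The bandwidth, however, is a parameter of the likelihood, and a Bayesian would estimate it. When the data do not come from a forest, it has no true value. This raises a question that does not seem to have been asked: *which bandwidth does the forest likelihood choose, and does it cluster correctly at that bandwidth?*

Earlier results do not decide this. Avena and Gaudillière (2018) and Avena et al. (2019) study the same forest measure with given edge weights. In spatial clustering (e.g., Bhattacharyya and Sang, 2026), spanning trees enter through the prior and not the likelihood. First-order asymptotics for the number of spanning trees are known for sparse and dense graphs (Lyons, 2005; Hladký et al., 2018), and finer expansions are known for lattices (Kenyon, 2000; Chinta et al., 2010). In our problem the first-order term does not depend on $\sigma$, so the next term is needed, for a random graph. The closest statistical work concerns likelihood cross-validation (Duin, 1976; Hall, 1987; van Es, 1991), whose criterion turns out to be one of two factors of the forest likelihood.

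This article answers the question for clusters with disjoint compact supports, which may be nested or interlocked. There are four contributions.

1. We expand the integrated likelihood to second order, uniformly in $\sigma$, and identify the learned bandwidth together with its constant.
2. For full-dimensional clusters we find the range of $\lambda$ that gives consistency, with both endpoints sharp. Exponentially small $\lambda$ lies outside this range whenever there are two or more clusters.
3. We obtain a Poisson limit for the number of spurious clusters at constant $\lambda$, and show that every hyperprior on $\lambda$ is inconsistent.
4. For lower-dimensional clusters we find a transition at intrinsic dimension two. We then give one specification that is consistent in every dimension without knowledge of the oracle.

## 2 Graphical model-based clustering with an unknown bandwidth

### 2.1 Notation

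The data are $y^{(n)}=(y_1,\dots,y_n)$ with $y_i\in\mathbb R^d$. Let $\varphi_\sigma$ be the $\mathrm N(0,\sigma^2I_d)$ density. For $t\ge0$, $\varphi_\sigma(t)$ denotes its value at a vector of norm $t$. Put
$$w_{ij}=\varphi_\sigma(y_i-y_j)\,1(i\ne j),\qquad D_i=\sum_jw_{ij},\qquad L=\operatorname{diag}(D_i)-(w_{ij}).$$
For $V\subset[n]$, let $\tau_\sigma(V)$ be the sum, over spanning trees of $V$, of the product of the edge weights.

Constants $c,C>0$ do not depend on $n$ or $\sigma$ and may change between lines. Unless stated otherwise, an asymptotic bound on a random quantity holds on an event of probability tending to one, uniformly over the stated range of $\sigma$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(n^{-q})$ for every $q$.

### 2.2 Integrated posterior

Let $r$ be the root kernel, $r_i=r(y_i)$ and $R=\operatorname{diag}(r_i)$. A rooted spanning forest has likelihood $\prod_{\text{roots}}r_i\prod_{\text{edges}}w_{ij}$. If it has $K$ trees, its prior probability is
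$$\frac{\lambda^K}{\lambda(\lambda+n)^{n-1}}.\tag{1}$$
As in Duan and Roy (2024), each forest is counted once, without labels on its trees. Independently, $\sigma$ has prior density $h$. The joint posterior of $\sigma$ and the unlabelled partition $\mathcal V_n=\{V_1,\dots,V_K\}$ is
$$\Pi(\mathcal V_n,d\sigma\mid y^{(n)})\propto\lambda^K\prod_{k=1}^K\Big[\tau_\sigma(V_k)\sum_{i\in V_k}r_i\Big]h(\sigma)\,d\sigma .$$
The matrix-tree theorem (Chaiken and Kleitman, 1978), applied after joining each $i$ to an extra vertex with weight $\lambda r_i$, gives
$$Z(\sigma,\lambda):=\sum_{\mathcal V_n}\lambda^K\prod_{k=1}^K\Big[\tau_\sigma(V_k)\sum_{i\in V_k}r_i\Big]=\det(L+\lambda R).\tag{2}$$

## 3 Problem setup and main results

### 3.1 Label oracle

**Assumption 1.** The sets $S_1,\dots,S_{K_0}$ are disjoint, compact, connected, smooth $m$-dimensional submanifolds of $\mathbb R^d$, possibly with smooth boundary, where $1\le m\le d$. The data are i.i.d. on $S=\bigcup_kS_k$, with a density $p$ relative to $m$-dimensional volume that is positive and Lipschitz on $S$.

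**Assumption 2.** The root kernel $r$ is fixed, positive and continuous. The prior density $h$ is positive and continuous on $(0,\infty)$, with $|\log h(\sigma)|=O(\log(1/\sigma))$ as $\sigma\downarrow0$. The sequence $\lambda=\lambda_n>0$ is bounded by a constant $\bar\lambda$.

Both assumptions are in force throughout. They allow flat or Cauchy root kernels, and gamma or half-Cauchy priors on $\sigma$. We write $\ell_n=\log(1/\lambda_n)$.

The oracle partition $\mathcal V_n^0$ has blocks $V_k^0=\{i:y_i\in S_k\}$. The posterior is *consistent* if $\Pi(\mathcal V_n=\mathcal V^0_n\mid y^{(n)})\to1$. All limits of posterior probabilities are in probability. Let $\mathcal R$ be the event that $\mathcal V_n$ is a refinement of $\mathcal V_n^0$, that is, that no cluster meets two supports.

### 3.2 Full-dimensional clusters

Let $m=d$. Write $\Phi$ for the standard normal distribution function, $\zeta$ for the Riemann zeta function and $|S|$ for the volume of $S$. Define
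$$a=-\int_0^\infty\log\Phi(t)\,dt\approx0.4775,\qquad A=a\int_{\partial S}p,\qquad B=\frac{|S|}{(2\pi)^{d/2}}\Big\{\zeta\Big(1+\frac d2\Big)-1+2^{-1-d/2}\Big\}.$$
For $d=1$ the boundary integral is a sum over endpoints. Put
$$H_n=\sum_{i=1}^n\log\{np(y_i)\},\qquad \underline\sigma_n=\Big(\frac{\log^4n}{n}\Big)^{1/d},\qquad I_n=\Big[\underline\sigma_n,\frac1{\log n}\Big].$$
Let $T(\sigma)=\prod_k[\tau_\sigma(V_k^0)\sum_{i\in V_k^0}r_i]$ be the integrated likelihood of the oracle partition.

**Theorem 3.1 (Expansion of the integrated likelihood).** *If $m=d$, then uniformly for $\sigma\in I_n$,*
$$\log T(\sigma)=H_n-\{1+o(1)\}\,(An\sigma+B\sigma^{-d}).$$

The function $An\sigma+B\sigma^{-d}$ is minimized at
$$\sigma_n^*=\Big(\frac{dB}{An}\Big)^{1/(d+1)}.$$

The posterior can also enlarge $\sigma$ in order to bridge gaps between supports. Let $\Delta_1\le\dots\le\Delta_{K_0-1}$ be the edge lengths of a minimum spanning tree on $S_1,\dots,S_{K_0}$ under the distances $\operatorname{dist}(S_k,S_l)$. For $0\le j<K_0$, put $G_j=\frac12\sum_{l\le j}\Delta_l^2$ and
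$$\Gamma_j(\sigma)=An\sigma+B\sigma^{-d}+G_j\sigma^{-2},\qquad\Gamma_j^*=\min_{\sigma>0}\Gamma_j(\sigma),\qquad\Lambda_n=\min_{1\le j<K_0}\frac{\Gamma_j^*-\Gamma_0^*}{j}.$$
If $K_0=1$, set $\Lambda_n=\Delta_1=\infty$.

**Theorem 3.2 (Learned bandwidth and range of consistency).** *Let $m=d$.*

*(i) Suppose $\limsup\ell_n/\Lambda_n<1$. Then $\Pi(\mathcal R\mid y^{(n)})\to1$ and, for every $\epsilon>0$,*
$$\Pi(|\sigma/\sigma_n^*-1|>\epsilon\mid y^{(n)})\to0 .$$
*The posterior is consistent if and only if $\lambda_n\to0$.*

*(ii) Suppose $\liminf\ell_n/\Lambda_n>1$. Then $\Pi(\mathcal R\mid y^{(n)})\to0$.*

**Remark 1.** For $d\ge3$ we have $\Lambda_n\sim\Delta_1^2/(2\sigma_n^{*2})\asymp n^{2/(d+1)}$, so only the narrowest gap matters. For $d\le2$,
$$\Lambda_n\sim3\Big(\frac{An}2\Big)^{2/3}\min_{1\le j<K_0}\frac{(B'+G_j)^{1/3}-B'^{1/3}}{j},\qquad B'=B\,1(d=2).$$
Here one increase of $\sigma$ helps to bridge several gaps at once. With equal gaps the minimum is attained at $j=K_0-1$.

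**Remark 2.** The likelihood cross-validation bandwidth $\hat\sigma_{\rm CV}$ maximizes $\prod_iD_i$. This product sums over all ways of assigning a parent to each point, whereas the forest likelihood forbids cycles. Lemmas S2 and S3 give
$$\frac{\sigma_n^*}{\hat\sigma_{\rm CV}}\to\Big[1+2^{1+d/2}\Big\{\zeta\Big(1+\frac d2\Big)-1\Big\}\Big]^{1/(d+1)}.$$
The limit does not depend on the oracle. It is about $2.36$ for $d=1$ and $1.53$ for $d=2$.

The next result describes the failure at constant $\lambda$. Put $\rho=\int_Sr$.

**Theorem 3.3 (Number of spurious clusters).** *Let $m=d\ge2$ and $\lambda_n\to\lambda\in(0,\infty)$. For every integer $j\ge0$,*
$$\Pi(K=K_0+j\mid y^{(n)})\to e^{-\lambda\rho}\frac{(\lambda\rho)^j}{j!}.$$

**Corollary 3.4 (Hyperpriors).** *Let $m=d$. Give $\lambda$ any fixed proper prior $\pi$ on $(0,\infty)$, independent of $\sigma$, and put $M_k=\int\lambda^ke^{-\lambda}\pi(d\lambda)$. If $d\ge2$, then for every $j\ge0$,*
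$$\frac{\Pi(K=K_0+j\mid y^{(n)})}{\Pi(K=K_0\mid y^{(n)})}\to\frac{\rho^j}{j!}\,\frac{M_{K_0+j-1}}{M_{K_0-1}}.$$
*If $d=1$ and $j=1$, the right side is an asymptotic lower bound. Hence the posterior is inconsistent for every $d$ and every $\pi$.*

**Remark 3.** In a Dirichlet process, the normalizing constant of the partition prior contains a factor of order $n^\alpha$. This drives the concentration parameter $\alpha$ to zero when $K$ stays bounded, which is the degeneracy in Ascolani et al. (2023). The corresponding factor in (1) is $(1+\lambda/n)^{n-1}$, and it converges to $e^\lambda$.

### 3.3 Lower-dimensional clusters

When $m<d$, a small bandwidth gains likelihood in the directions normal to $S$. This pushes $\sigma$ down to the nearest-neighbour scale.

**Theorem 3.5 (Manifold-valued oracles).** *Let $m<d$ and $\ell_n=o(n^{\min(1,2/m)})$.*

*(i) For every $t_n\to\infty$, $\ \Pi(t_n^{-1}\le n^{1/m}\sigma\le t_n\mid y^{(n)})\to1$.*

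*(ii) If $m\ge3$, the posterior is consistent. In particular, $\lambda_n$ may be constant.*

*(iii) If $m\le2$ and $\ell_n/(\log n)^{2/m}\to\infty$, the posterior is consistent.*

*(iv) If $m=1$ and $\ell_n=o(\log^2n)$, then $\Pi(K\ge n^{1-\epsilon}\mid y^{(n)})\to1$ for every $\epsilon>0$.*

*(v) If $m=2$ and $\ell_n=O(\log n)$, the posterior is inconsistent for some oracle satisfying Assumption 1.*

Theorems 3.2(i) and 3.5(ii)–(iii) immediately give a specification that needs no tuning.

**Corollary 3.6.** *With $\lambda_n=\exp(-\log^3n)$, the posterior is consistent for every oracle satisfying Assumption 1, for all $1\le m\le d$.*

## 4 Concrete examples

### 4.1 A disc inside an annulus

Let $p$ be uniform on $\{|x|\le1\}\cup\{2\le|x|\le3\}\subset\mathbb R^2$. Within-cluster distances reach $6$ while the gap is $1$, so no Gaussian bandwidth meets the separation condition of Zheng, Duan and Roy (2024). Here $A=2a$, $B=\pi^2/2-9/4$ and $G_1=1/2$. Therefore
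$$\sigma_n^*\approx1.78\,n^{-1/3},\qquad\Lambda_n\approx0.149\,n^{2/3}.$$
Both $\lambda_n=1/\log n$ and $\lambda_n=\exp(-0.14\,n^{2/3})$ are consistent, whereas $\lambda_n=\exp(-0.16\,n^{2/3})$ links the two supports. With a standard bivariate Cauchy root kernel and $\lambda=1/2$, we have $\rho\approx0.424$. The posterior probability of the oracle partition then tends to $e^{-\rho/2}\approx0.81$.

### 4.2 Concentric spheres

Let $p$ be uniform on two concentric spheres in $\mathbb R^d$, and keep $\lambda$ constant. For $d\ge4$ the posterior recovers both spheres exactly. For $d=2$, the familiar two-circles benchmark without noise, it produces $n^{1-o(1)}$ clusters. Taking $\lambda_n$ polynomially small does not change the latter conclusion.

## 5 Proof sketch and useful techniques

We separate the likelihood of the oracle partition from the gains due to splitting and merging its clusters. All three are expressed through eigenvalues. This section gives the identities and two general tools. The remaining proofs are in the Supplement.

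### 5.1 Refinements and eigenvalues

A superscript $0$ indicates that edges between different oracle clusters have been deleted. Let $\theta_1\le\dots\le\theta_n$ be the eigenvalues of $R^{-1/2}L^0R^{-1/2}$, of which the first $K_0$ vanish. By (2), the total weight of the refinements of $\mathcal V_n^0$ is $Z^0=\det(L^0+\lambda R)$, and its coefficient of $\lambda^{K_0}$ is $T(\sigma)$. Hence
$$Z^0(\sigma,\lambda)=\lambda^{K_0}T(\sigma)U(\sigma,\lambda),\qquad U(\sigma,\lambda)=\prod_{j>K_0}(1+\lambda/\theta_j).\tag{3}$$
Given $\sigma$ and $\mathcal R$, the generating function of $K-K_0$ is therefore $U(\sigma,z\lambda)/U(\sigma,\lambda)$, as in Avena and Gaudillière (2018). With $\Theta(\sigma)=\sum_{j>K_0}\theta_j^{-1}$, it follows that
$$e^{-\lambda\Theta(\sigma)}\le\Pi(\mathcal V_n=\mathcal V_n^0\mid\sigma,\mathcal R,y^{(n)})\le\{1+\lambda\Theta(\sigma)\}^{-1}.\tag{4}$$

Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of the transition matrix $P=(w^0_{ij}/D_i^0)$. The same comparison of coefficients, with $\operatorname{diag}(D_i^0)$ in place of $R$, gives
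$$T(\sigma)=\prod_{k}\frac{\sum_{i\in V_k^0}r_i}{\sum_{i\in V_k^0}D_i^0}\ \prod_{i}D_i^0\ \prod_{j>K_0}(1-\mu_j).\tag{5}$$
The middle product is essentially the cross-validation criterion. The last is the cost of forbidding cycles. We expand its logarithm in return probabilities, following Lyons (2005).

### 5.2 Bounding eigenvalues and fluctuations

The interpolation in the next proof is adapted from Burago et al. (2014) and García Trillos et al. (2020). We use two standard facts about $S$. Balls of radius $t\le1$ centred in $S$ meet $S$ in volume $\asymp t^m$. By Weyl's law, the $(K_0+j)$th Neumann eigenvalue of $S$ is at least $cj^{2/m}$ for $j\ge1$.

**Lemma 5.1.** *There is a constant $C_0$ such that the following holds with probability tending to one. For all $\sigma>0$, all $\xi\in[C_0(\log n/n)^{1/m},1/\log n]$ and all $1\le j\le n-K_0$, the $(K_0+j)$th smallest eigenvalue of $L^0$ is at least*
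$$c\,\varphi_\sigma(2\xi)\,n\xi^m\min\{1,\xi^2j^{2/m}\}.$$

*Proof.* Put $N=n\xi^m$. By Chernoff bounds and a covering argument, every ball of radius $\xi/2$ or $\xi$ centred in $S$ contains $\asymp N$ data points, simultaneously for all such $\xi$. For $f\in\mathbb R^n$ and $x\in S$, let $\mathcal B_x=\{i:|x-y_i|\le\xi\}$ and
$$\eta_i(x)=\Big(1-\frac{|x-y_i|}\xi\Big)_+,\qquad u(x)=\frac{\sum_i\eta_i(x)f_i}{\sum_i\eta_i(x)},\qquad v(x)=\frac1N\sum_{i\in\mathcal B_x}\{f_i-u(x)\}^2.$$
Jensen's inequality gives $v(x)\le CN^{-2}\sum_{i,l\in\mathcal B_x}(f_i-f_l)^2$. Two points of $\mathcal B_x$ lie in the same oracle cluster and within distance $2\xi$, so
$$\int_Sv\le\frac{C\,f^\top L^0f}{nN\varphi_\sigma(2\xi)}.$$
Since $\nabla u=\sum_i(f_i-u)\nabla\eta_i/\sum_i\eta_i$, we have $|\nabla u|^2\le C\xi^{-2}v$ almost everywhere. Also
$$\frac{\|f\|^2}n\le C\int_S\frac1N\sum_{i\in\mathcal B_x}f_i^2\,dx\le C\int_S(u^2+v).$$
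Require $u$ to be orthogonal to the first $K_0+j-1$ Neumann eigenfunctions. This imposes at most that many linear conditions on $f$, and gives $\int_S u^2\le C\xi^{-2}j^{-2/m}\int_S v$. The Courant–Fischer theorem completes the proof. ∎

**Lemma 5.2.** *Let $Y$ be a symmetric function of $y_1,\dots,y_n$, and let $Y'$ be a function of $y_1,\dots,y_{n-1}$. Suppose that $|Y-Y'|\le n^C$ always, and that $|Y-Y'|\le\delta$ w.o.p., where $\delta\ge1/n$. Then $|Y-\mathbb EY|\le n^{3/5}\delta$ w.o.p.*

*Proof.* Fix $q\ge2$. By symmetry, each Doob martingale difference of $Y$ has $L^q$ norm at most $2\|Y-Y'\|_q$, which is at most $4\delta$ for large $n$. Burkholder's inequality gives $\|Y-\mathbb EY\|_q\le C_q\sqrt n\,\delta$. Apply Markov's inequality with $q$ arbitrarily large. ∎

## 6 Discussion

The forest likelihood chooses its bandwidth much as a density estimator does. For separated clusters this choice is good enough, provided that $\lambda$ lies in a wide, explicit range. The parameter $\lambda$ cannot be learned in the same way from full-dimensional data.

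Our results assume a fixed oracle with compact separated supports and a density bounded below. They do not cover Gaussian oracles, a growing number of clusters, or the point-specific scales of Duan and Roy (2024). Within our setting, three finer questions remain. The case $\ell_n/\Lambda_n\to1$ is undecided. For $d=1$ and constant $\lambda$, we prove inconsistency but do not identify the limit law of $K$. For $m=2<d$ and constant $\lambda$, we do not characterize the oracles for which consistency holds.

## Supplement

### S1 Estimates for full-dimensional clusters

In this section $m=d$ and $N=n\sigma^d$. Extend $p$ by zero and put $p_\sigma=p*\varphi_\sigma$. For fixed $M$ and $\sigma\le M$, we have $p_\sigma\asymp1$ on $S$. If $\underline\sigma_n\le\sigma\le M$ and $\psi$ is deterministic with $|\psi|\le C$ on $S$, Bernstein's inequality gives, w.o.p. for all $i$,
$$\frac1n\sum_jw_{ij}\psi(y_j)=\{\varphi_\sigma*(p\psi)\}(y_i)+O(\delta),\qquad\delta=\frac{\log n}{\sqrt N}.\tag{6}$$
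Indeed, the summands and their conditional variances given $y_i$ are $O(\sigma^{-d})$.

Between neighbouring points of a grid of mesh $n^{-14}$ in $[n^{-4},M]$, each $w_{ij}$ and each $p_\sigma(y_i)$ changes by a factor $1+O(n^{-2})$. A union bound therefore makes our w.o.p. estimates for degrees, and for sums of their logarithms, uniform in $\sigma$.

On $I_n$, the quantity $n\varphi_\sigma(\Delta_1)$ is smaller than every power of $n$. Hence $D_i^0=D_i\{1+O(n^{-2})\}\asymp n$. Call $i$ *interior* if $y_i$ is at distance at least $(\log n)^{-1/2}$ from $\partial S$. All but $o(n)$ indices are interior, and for these $D_i^0\sim np(y_i)$. By the law of large numbers, uniformly on $I_n$,
$$\sum_i1/D_i^0\to|S|,\qquad\sum_ir_i/D_i^0\to\rho.\tag{7}$$
Lemma 5.1 with $\xi=\sigma$ gives, on $I_n$,
$$\theta_{K_0+j}\ge cn\min\{1,\sigma^2j^{2/d}\},\qquad1-\mu_{K_0+j}\ge c\min\{1,\sigma^2j^{2/d}\}.\tag{8}$$

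**Lemma S1.** *Let $b(\sigma)=\int_Sp\log(p/p_\sigma)$. As $\sigma\downarrow0$, $b(\sigma)\sim A\sigma$ and $\int_{\mathbb R^d}p_\sigma(p/p_\sigma-1)^2=O(\sigma)$.*

*Proof.* Write $b=\int_{\mathbb R^d}p_\sigma\,\chi(p/p_\sigma)$ with $\chi(x)=x\log x-x+1$. The ratio $p/p_\sigma$ is bounded, and $\chi(x)\asymp(x-1)^2$ on bounded subsets of $[0,\infty)$. So the second claim follows from the first.

At distance $t\sigma$ from $\partial S$, the Lipschitz property bounds the integrand by $C\sigma^21_S+Ce^{-ct^2}$. Along the normal through $x\in\partial S$, at distance $t\sigma$, the integrand converges to $p(x)\{-\log\Phi(t)-1+\Phi(t)\}$ inside $S$ and to $p(x)\{1-\Phi(t)\}$ outside. These limits sum to $-p(x)\log\Phi(t)$. Dominated convergence in tubular coordinates gives $b(\sigma)/\sigma\to A$. ∎

**Lemma S2.** *Let $F=\sum_i\log D_i-H_n$ and $B_0=\frac12|S|(4\pi)^{-d/2}$. Uniformly on $I_n$,*
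$$F=-\{1+o(1)\}(An\sigma+B_0\sigma^{-d}).$$

*Proof.* We first compute the mean. Let $u=D_1/\{(n-1)p_\sigma(y_1)\}-1$. Then $\mathbb Eu=0$ and, by dominated convergence,
$$(n-1)\mathbb Eu^2=(4\pi\sigma^2)^{-d/2}\int_S\frac{p\,p_{\sigma/\sqrt2}}{p_\sigma^2}-1\sim2B_0\sigma^{-d}.$$
By (6), $|u|\le C\delta=o(1)$ w.o.p. Both $|u|$ and $|\log(1+u)|$ are always at most $n^C$. Thus $\mathbb E\log(1+u)\sim-\frac12\mathbb Eu^2$, and
$$\mathbb EF=-nb(\sigma)+n\,\mathbb E\log(1+u)+O(1)=-\{1+o(1)\}(An\sigma+B_0\sigma^{-d}).$$

For the fluctuations, let $F'=\sum_{i<n}\log[(D_i-w_{in})/\{np(y_i)\}]$. We have $w_{in}/D_i\le C/N$ w.o.p. Using (6) with $\psi=1$ and with $\psi=1/p_\sigma$, we get, w.o.p.,
$$F-F'=\log\frac{D_n}{np(y_n)}-\sum_{i<n}\log\Big(1-\frac{w_{in}}{D_i}\Big)=1+g(y_n)+O(\delta),$$
where $g=\log(p_\sigma/p)+\varphi_\sigma*(p/p_\sigma-1)$ on $S$. By Lemma 5.2, $F-\sum_ig(y_i)$ lies within $Cn^{1/10}\sigma^{-d/2}\log n$ of its mean w.o.p.

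The function $g$ is bounded. Jensen's inequality and Lemma S1 give
$$\int pg^2\le C\int p_\sigma(p/p_\sigma-1)^2\le C\sigma .$$
By Bernstein's inequality, $\sum_ig(y_i)$ lies within $\sqrt{n\sigma}\log n+\log^2n$ of its mean w.o.p. Both fluctuations are $o(n\sigma+\sigma^{-d})$, because $n\sigma+\sigma^{-d}\ge\sqrt n$. ∎

**Lemma S3.** *Let $Q=\bar\lambda\max_Sr$. Uniformly for $\sigma\notin I_n$,*
$$\log Z(\sigma,\bar\lambda)\le\sum_i\log(D_i+Q)\le H_n-n/\log^5n.$$

*Proof.* The first inequality is Hadamard's. Put $X_i=(D_i+Q)/\{np(y_i)\}$ and $\tilde F=\sum_i\log X_i$.

*Extreme bandwidths.* If $\sigma\ge M$ for a large constant $M$, then every $X_i\le1/2$. The same holds for $\sigma\le n^{-4}$, since all pairwise distances exceed $n^{-3}$ with probability tending to one.

*The range $1/\log n\le\sigma\le M$.* By (6) and Hoeffding's inequality, $\tilde F=-nb(\sigma)+O(n^{2/3})$ w.o.p. The function $b$ is continuous and positive, so Lemma S1 gives $b(\sigma)\ge c\sigma$ on $(0,M]$. This suffices.

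*The range $n^{-4}\le\sigma\le\underline\sigma_n$.* We have $\mathbb EX_1\le\int_Sp_\sigma+C/n\le1+C/n$. The inequality $\log x\le x-1-(\sqrt x-1)^2$ then gives
$$\mathbb E\tilde F\le C-n\,\mathbb E(\sqrt{X_1}-1)^2.$$
We show that the last expectation is at least $c/\log^4n$, conditioning throughout on $y_1$.

If $1\le N\le\log^4n$, then $X_1$ has variance $\asymp1/N$ and fourth central moment $O(N^{-2})$. Hence $\mathbb E(X_1-1)^4\le C\{\mathbb E(X_1-1)^2\}^2$. By the Paley–Zygmund inequality, $|X_1-1|\ge cN^{-1/2}$ with probability at least $c$.

If $N<1$, fix a large constant $t$. With probability at least $c(t)>0$, no other point lies within $tn^{-1/d}\ge t\sigma$ of $y_1$. Given this event, the mean of $X_1$ is at most $Ce^{-ct^2}+C/n\le1/4$. Hence $X_1\le1/2$ with probability at least $c(t)/2$.

In both cases $\mathbb E\tilde F\le-cn/\log^4n$. Now delete $y_n$. Its own term is $O(\log n)$, and each other term changes by $O(\log n)$. Points farther than $\underline\sigma_n\log n$ from $y_n$ contribute a total change of $o(1)$. The remaining points number $O(\log^{d+4}n)$ w.o.p. Lemma 5.2 therefore gives $|\tilde F-\mathbb E\tilde F|\le n^{2/3}$ w.o.p. ∎

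**Lemma S4.** *Uniformly on $I_n$,*
$$-\sigma^d\sum_{j>K_0}\log(1-\mu_j)\to|S|(2\pi)^{-d/2}\{\zeta(1+d/2)-1\}=B-B_0 .$$

*Proof.* Fix $k\ge2$. Let $\nu_i$ be the measure that places mass $1/(\sigma^dD_l^0)$ at $(y_l-y_i)/\sigma$ for each $l$. For fixed $\eta>0$, Bernstein's inequality and a union bound over a polynomial discretization show that every axis-parallel cube $\mathcal C$ of side $\eta\sigma$ contains $n\int_{\mathcal C}p+o(N)$ points. Thus every $\nu_i$ gives mass at most $C$ to every unit cube. If $i$ is interior and $|y_l-y_i|=O(\sigma)$, then $D_l^0\sim np(y_i)$. So $\nu_i$ converges vaguely to Lebesgue measure, uniformly over interior $i$ and $\sigma\in I_n$.

Expanding the matrix power gives
$$\sigma^dD_i^0(P^k)_{ii}=\int\varphi_1(z_1)\prod_{l=2}^{k-1}\varphi_1(z_l-z_{l-1})\,\varphi_1(z_{k-1})\,d\nu_i^{\otimes(k-1)}+o(1).$$
The error comes from paths that repeat an index consecutively, which contribute $O(1/N)$, and from paths that visit another support. The integral is bounded for all $i$. For interior $i$ it converges to $\varphi_1^{*k}(0)=(2\pi k)^{-d/2}$. By (7),
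$$\sigma^d\operatorname{tr}P^k\to|S|(2\pi k)^{-d/2}.$$

It remains to sum over $k$. The matrix $(w_{ij}^0)+\varphi_\sigma(0)I$ is positive semidefinite, so $\mu_n\ge-C/N\ge-1/2$. Together with (8), this gives, for all $k\ge2$,
$$\sum_{j>K_0}|\mu_j|^k\le\sum_{j\ge1}e^{-ck\sigma^2j^{2/d}}+e^{-c(k-2)}\operatorname{tr}P^2\le C\sigma^{-d}k^{-d/2}.$$
Finally, $\operatorname{tr}P=0$ and
$$-\sum_{j>K_0}\log(1-\mu_j)=\sum_{k\ge1}\frac{\operatorname{tr}P^k-K_0}{k}.$$
Multiply by $\sigma^d$ and apply dominated convergence. ∎

The next lemma is related to the approximation of effective resistances by inverse degrees (von Luxburg et al., 2014).

**Lemma S5.** *Uniformly on $I_n$, if $d\ge2$ then $\Theta(\sigma)\to\rho$ and $\theta_{K_0+1}\to\infty$. If $d=1$, then*
$$\rho-o(1)\le\Theta(\sigma)\le\rho+o(1)+C/(n\sigma^2).$$
*In both cases $\Theta(\sigma)=o(\sigma^{-d})$.*

*Proof.* Let $a_1\le\dots\le a_n$ be the ordered values of $D_i^0/r_i$, all of order $n$. The Hoffman–Wielandt inequality gives
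$$\sum_j(\theta_j-a_j)^2\le C\sum_{i,l}w_{il}^2\le Cn^2\sigma^{-d}.$$
For $j>K_0+\sigma^{-d}$, (8) gives $\theta_j\ge cn$. By the Cauchy–Schwarz inequality, the sum of $|\theta_j^{-1}-a_j^{-1}|$ over these $j$ is $O(N^{-1/2})$. The remaining $a_j^{-1}$ sum to $O(1/N)$. By (7), the indices $j>K_0+\sigma^{-d}$ therefore contribute $\rho+o(1)$ to $\Theta$.

By (8), the other indices contribute at most $C(n\sigma^2)^{-1}\sum_{j\le\sigma^{-d}}j^{-2/d}$. This is $O(1/(n\sigma^2))$ for $d=1$, and $O(N^{-1}\log n)=o(1)$ for $d\ge2$. For $d\ge2$ we also have $\theta_{K_0+1}\ge cn\sigma^2\ge cN\to\infty$. ∎

**Lemma S6.** *Uniformly for $\sigma\in I_n$ and $\lambda>0$,*
$$Z(\sigma,\lambda)=\{1+o(1)\}\,Z^0(\sigma,\lambda)\sum_{j=0}^{K_0-1}\lambda^{-j}E_j(\sigma),$$
*where $E_0=1$ and $\log E_j(\sigma)=-\{1+o(1)\}G_j\sigma^{-2}$.*

*Proof.* Let $0=\tilde\theta_1\le\dots\le\tilde\theta_n$ be the eigenvalues of $R^{-1/2}LR^{-1/2}$. We have
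$$L^0\preceq L\preceq L^0+n\varphi_\sigma(\Delta_1)I.\tag{9}$$
Since $\theta_{K_0+1}\ge cn\sigma^2$, it follows that $\prod_{j>K_0}(\lambda+\tilde\theta_j)/(\lambda+\theta_j)\to1$. Thus
$$Z/Z^0\sim\prod_{l=1}^{K_0-1}(1+\gamma_l/\lambda),\qquad\gamma_l=\tilde\theta_{K_0+1-l}.$$

Delete all edges between pairs of supports at distance at least $\Delta_l$. This leaves at least $K_0+1-l$ components and changes $L$ by at most $n\varphi_\sigma(\Delta_l)$ in operator norm. Hence $\gamma_l\le Cn\varphi_\sigma(\Delta_l)$.

Conversely, the data are $o(1)$-dense in $S$. The edges of length at most $\Delta_l+o(1)$ therefore contain a spanning forest with $K_0-l$ trees. The nonzero Laplacian eigenvalues of an unweighted forest on $n$ vertices are at least $n^{-2}$, so $\gamma_l\ge cn^{-2}\varphi_\sigma(\Delta_l+o(1))$.

Since $\log n=o(\sigma^{-2})$ on $I_n$, we obtain $\log\gamma_l\sim-\Delta_l^2/(2\sigma^2)$. Take $E_j$ to be the $j$th elementary symmetric polynomial in the $\gamma_l$. ∎

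### S2 Proofs of the main results

**Proof of Theorem 3.1.** The first product in (5) has logarithm $O(\log n)$. Apply Lemma S2 to the second and Lemma S4 to the third. ∎

**Proof of Theorem 3.2.** Put $J_j=\int_{I_n}T(\sigma)U(\sigma,\lambda_n)E_j(\sigma)h(\sigma)\,d\sigma$. On $I_n$ we have $0\le\log U\le\bar\lambda\Theta=o(\sigma^{-d})$ and $\log h=O(\log n)$. By Theorem 3.1 and Lemma S6, the integrand equals $\exp[H_n-\{1+o(1)\}\Gamma_j(\sigma)]$.

Let $\sigma_j$ minimize $\Gamma_j$, so that $\sigma_0=\sigma_n^*$. The order of $\sigma_j$ is $n^{-1/3}$ if $d=1$ and $j\ge1$, and $n^{-1/(d+1)}$ otherwise. As a function of $v=\log(\sigma/\sigma_j)$, the ratio $\Gamma_j/\Gamma_j^*$ is a convex combination of $e^v$, $e^{-dv}$ and $e^{-2v}$, with minimum $1$ at $v=0$. It therefore lies between $1+v^2/2$ and $e^{(d+1)|v|}$. Since $\Gamma_j^*\ge c\sqrt n$, it follows that
$$\log J_j=H_n-\{1+o(1)\}\Gamma_j^*.\tag{10}$$
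It also follows that, for each $\epsilon>0$, a fraction $1-o(1)$ of $J_j$ comes from $|\sigma/\sigma_j-1|\le\epsilon$.

We claim that for $j\ge1$,
$$\log(J_j/J_0)=-\{1+o(1)\}(\Gamma_j^*-\Gamma_0^*).\tag{11}$$
For $d\le2$ this follows from (10), because $\Gamma_j^*-\Gamma_0^*\asymp\Gamma_j^*\asymp n^{2/3}$. For $d\ge3$ we have $\sigma_j\sim\sigma_0$, so both integrals concentrate near $\sigma_0$. Their integrands differ exactly by the factor $E_j$, so $\log(J_j/J_0)\sim-G_j\sigma_0^{-2}$. Also $G_j\sigma_j^{-2}\le\Gamma_j^*-\Gamma_0^*\le G_j\sigma_0^{-2}$. This proves (11).

The function $Z(\sigma,\lambda)/\lambda$ increases in $\lambda$. By Lemma S3 and (10),
$$\int_{I_n^c}Z(\sigma,\lambda_n)h(\sigma)\,d\sigma\le\frac{\lambda_n}{\bar\lambda}e^{H_n-n/\log^5n}=o(\lambda_nJ_{K_0-1}).$$
By (3) and Lemma S6, the normalizing constant of the posterior is thus
$$\{1+o(1)\}\,\lambda_n^{K_0}\sum_{j=0}^{K_0-1}e^{j\ell_n}J_j .$$
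The term $\lambda_n^{K_0}J_0$ is exactly the weight of $\mathcal R\cap\{\sigma\in I_n\}$, and the event $\{\sigma\notin I_n\}$ has posterior probability $o(1)$.

Under (ii), (11) shows that the term $j=0$ is negligible, which proves (ii). Under (i) it dominates. Then $\mathcal R$ has posterior probability tending to one, and $\sigma/\sigma_n^*$ concentrates at one. For such $\sigma$, Lemma S5 gives $\Theta(\sigma)\asymp1$; when $d=1$ this uses $n\sigma_n^{*2}=B/A$. By (4), consistency holds if and only if $\lambda_n\to0$. ∎

**Proof of Theorem 3.3.** By Theorem 3.2(i), we may condition on $\mathcal R$ and on $\sigma\in I_n$. By Lemma S5, the generating function $U(\sigma,z\lambda_n)/U(\sigma,\lambda_n)$ converges to $e^{(z-1)\lambda\rho}$ for $z\in[0,1]$, uniformly in $\sigma$. ∎

**Proof of Corollary 3.4.** By (1), the posterior under $\pi$ is the posterior under $\lambda=1$, reweighted by
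$$\int\lambda^{K-1}(1+\lambda/n)^{-(n-1)}\pi(d\lambda).$$
For fixed $K$ the integrand is at most $n^{K-1}/\binom{n-1}{K-1}=O(1)$, so the integral tends to $M_{K-1}\in(0,\infty)$. For $d\ge2$, apply Theorem 3.3 with $\lambda=1$.

For $d=1$ and $\lambda=1$, the odds of $K_0+1$ against $K_0$, given $\sigma$ and $\mathcal R$, equal $\Theta(\sigma)\ge\rho-o(1)$. By Theorem 3.2(i) and (4), $\Pi(K=K_0\mid y^{(n)})$ is bounded away from zero, while $\mathcal R^c$ and $\{\sigma\notin I_n\}$ have vanishing probability. The unconditional odds are therefore at least $\rho-o(1)$, and reweighting gives the claim. ∎

**Proof of Theorem 3.5.** Put $s=n^{-1/m}$ and fix $\epsilon_0>0$.

*Step 1: a lower bound on the normalizing constant.* Condition on the size $n_k\asymp n$ of $V_k^0$, and consider the Euclidean minimum spanning tree of its points. The number of its edges longer than $t$ is one less than the number of components of the graph that joins points within distance $t$.

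For $t\le\operatorname{diam}S_k$, cover $S_k$ by balls of radius $t/5$ centred at a maximal $t/5$-separated subset. There are at most $Ct^{-m}$ balls, and their intersection graph is connected with bounded degree. Data points in equal or intersecting balls are within distance $t$. Deleting an empty ball creates a bounded number of new components. The expected number of edges longer than $t$ is therefore at most $\min\{n_k,Ct^{-m}e^{-cn_kt^m}\}$. Integrating against $2t\,dt$ gives
$$\mathbb E\sum_e|e|^2\le Cn_k^{1-2/m},\tag{12}$$
where $C$ depends only on $S_k$ and the normalized restriction of $p$ to it.

With probability at least $1-\epsilon_0$, these trees thus form a forest whose squared edge lengths sum to $O(ns^2)$. Keep only this forest and $\sigma\in[s,2s]$. Since $\ell_n=o(n)$, we obtain, for large $n$,
$$\int Z(\sigma,\lambda_n)h(\sigma)\,d\sigma\ge(c_1s^{-d})^n,\qquad c_1=c_1(\epsilon_0)>0.$$

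*Step 2: proof of (i).* Let $M\ge2$ and $\alpha=m/(2d+2)$. We use only the bound $\mathbb P(|y_1-y_2|\le t)\le Ct^m$.

If $\sigma\ge Ms$, then $\varphi_\sigma(x)\le C(|x|\vee Ms)^{-d}$, and
$$\mathbb E\sum_{j\ne1}(|y_1-y_j|\vee Ms)^{-d}\le Cn(Ms)^{m-d}\le Cs^{-d}/M.$$
If $\sigma\le s/M$, then $\varphi_\sigma(x)\le C(s/M)|x|^{-d-1}$, and
$$\mathbb E\Big(\sum_{j\ne1}|y_1-y_j|^{-d-1}\Big)^\alpha\le Cns^{m/2}+(Cns^{m-d-1})^\alpha\le Cs^{-(d+1)\alpha}.$$
Here we used subadditivity of $x^\alpha$ for distances at most $s$, and Jensen's inequality for the rest.

Let $Q=\bar\lambda\max_Sr$. These bounds give variables $Y_i$, not depending on $\sigma$, such that $D_i+Q\le Y_i$ for all $\sigma\notin[s/M,Ms]$ and $\mathbb EY_i^\alpha\le C(s^{-d}/M)^\alpha$ for large $n$. Apply Hadamard's inequality, the arithmetic–geometric mean inequality and Markov's inequality. With probability at least $1-\epsilon_0$, for all such $\sigma$,
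$$Z(\sigma,\lambda_n)\le\Big(\frac1n\sum_iY_i^\alpha\Big)^{n/\alpha}\le(C_1s^{-d}/M)^n,\qquad C_1=C_1(\epsilon_0).$$
Choose $M\ge2C_1/c_1$. With probability at least $1-2\epsilon_0$, the posterior mass outside $[s/M,Ms]$ is at most $2^{-n}$. This proves (i). Since $\epsilon_0$ is arbitrary, it suffices below to work uniformly over $\sigma\in[s/M,Ms]$ for fixed $M$.

*Step 3: proof of (ii) and (iii).* The bound (9) holds for every $m$. Since $\ell_n=o(s^{-2})$, it gives
$$1\le Z/Z^0\le\{1+Cn\varphi_\sigma(\Delta_1)/\lambda_n\}^n\to1.$$
So $\mathcal R$ has posterior probability tending to one.

Apply Lemma 5.1 with $\xi=C_0(\log n/n)^{1/m}$. Since $\varphi_\sigma(2\xi)\ge cn^{d/m}\exp\{-C(\log n)^{2/m}\}$, we obtain
$$\Theta(\sigma)\le Cn^{-d/m}e^{C(\log n)^{2/m}}\sum_{j\le n}(1+\xi^{-2}j^{-2/m}).$$
For $m\ge3$ the sum is $O(n)$, so $\Theta\le n^{1-d/m+o(1)}\to0$. For $m\le2$ the sum is $O(n^3)$, so $\Theta\le\exp\{C(\log n)^{2/m}\}$. In both (ii) and (iii) we get $\lambda_n\Theta\to0$, and (4) gives consistency.

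*Step 4: proof of (iv) and (v).* Let $\mathcal I_u$ be the set of indices with no other point within distance $us$. For $i\in\mathcal I_u$,
$$D_i\le Cn^{1+d/m}e^{-u^2/(2M^2)}.\tag{13}$$
Differentiating the logarithm of (2) with respect to $\log r_i$ gives
$$\Pi(i\text{ is a root}\mid\sigma,y^{(n)})=\lambda_nr_i\,[(L+\lambda_nR)^{-1}]_{ii}\ge\frac{\lambda_nr_i}{D_i+\lambda_nr_i}.$$
If the bound in (13) is $o(\lambda_n)$, Markov's inequality shows that $K\ge|\mathcal I_u|/2$ with posterior probability tending to one. The points indexed by $\mathcal I_u$ are $us$-separated, so moving one observation changes $|\mathcal I_u|$ by a bounded amount. The Efron–Stein inequality then gives $\operatorname{Var}|\mathcal I_u|=O(n)$.

For (iv), take $u=\eta\log n$ with $\eta>0$ small. The bound in (13) is $o(\lambda_n)$, and
$$\mathbb E|\mathcal I_u|\ge n(1-Cu/n)^{n-1}\ge n^{1-2C\eta}.$$
Chebyshev's inequality proves (iv), since $\eta$ is arbitrary.

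For (v), let $S_1$ and $S_2$ be disjoint flat unit discs, carrying uniform distributions with weights $1-\omega$ and $\omega$. Take $\epsilon_0=1/8$. When $m=2$, the right side of (12) does not depend on $n_k$, and Step 2 uses only an upper bound on $p$. Hence $M$ can be chosen independently of $\omega$. Put $u^2=(\log n)/(4\omega)$. Then
$$\mathbb E|\mathcal I_u|\ge\omega n(1-\omega u^2/n)^{n-1}\sim\omega n^{3/4}.$$
The bound in (13) equals $Cn^{1+d/2-1/(8\omega M^2)}$. Since $\ell_n=O(\log n)$, this is $o(\lambda_n)$ for small enough $\omega$. With probability at least $3/4-o(1)$, the posterior therefore concentrates on $K\ge n^{2/3}$, and consistency fails. ∎
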